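# A Rounding Proof of the Traffic Characterization of LTI Event-triggered Control Systems with Bounded Inter-sample Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolarijani and Mazo showed that the sampling behavior of a linear event-triggered loop is approximately simulated by a finite system whose states are polyhedral cones. Their proof obtains lower time bounds, upper time bounds and transitions by three separate arguments, based on linear matrix inequalities (LMIs) and reachability analysis. We give a shorter proof in the same setting: an undisturbed plant, a relative triggering threshold, nonzero states, and a known upper bound on the inter-sample times. A state and its event time are rounded to a grid, and one Lipschitz estimate yields both bounds and the transitions. We also prove the theorem for the original LMI-based model, after two small corrections without which its time bounds can be false. On a fine enough grid, the new model is at least as precise as any given corrected LMI-based model whose lower remainder bound is negative.

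## I. Introduction

When control loops share a network, a scheduler needs to know when each of them may transmit. In event-triggered control (ETC) [2], a loop transmits when its measurement error crosses a threshold, so the answer depends on the state of the plant. A finite *traffic model* summarizes this dependence. It attaches an interval of waiting times to each region of the state space and lists the regions that may be visited next.

For linear time-invariant (LTI) plants, Kolarijani and Mazo [1] built such a model on the conic regions of Fiter *et al.* [4]. Their main theorem [1, Thm. 3] states that it approximately simulates the true traffic. For the exact quotient this follows at once from the definitions. The work lies in showing that a *computed* model contains all true inter-sample times and transitions. In [1], lower time bounds come from a Taylor expansion of the triggering matrix, a remainder estimate, a convex embedding [5] and the S-procedure. Upper bounds come from a second embedding. Transitions come from flow pipe enclosures [6] and linear programs.

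The approach was extended to perturbed plants in [7]. For nonlinear plants, [8], [9] certify time bounds and transitions with external reachability tools. When the triggering condition is checked only periodically, the problem reduces to finitely many quadratic inequalities [10]. That case also has an exact linear treatment for symmetric dynamics [11] and a data-driven treatment with probabilistic guarantees [12]. These periodic results do not cover the continuously monitored condition of [1].

In this paper, a single rounding lemma replaces the three arguments of [1]. At an event the triggering function is zero, and before the event it is negative. Both facts survive, up to a known tolerance, when the state and the event time are rounded to a grid. We keep the grid points that pass these two tests and read the whole model off them. The proof uses only the triangle inequality and a bound on one derivative. It applies to nonzero states, in every dimension, for every threshold and polyhedral conic partition, provided an upper bound on the inter-sample times is known. The assumptions of [1] supply such a bound.

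Two further results show that no strength is lost under these hypotheses. First, we prove the theorem directly for the LMI-based model of [1], with one remainder bound corrected and one inequality made strict. This proof needs no formulas for the higher Taylor coefficients and no second embedding. Second, if the lower remainder bound of such a model is negative, every sufficiently fine grid gives a model on the same regions that is at least as precise.

Several ideas are borrowed. Covering all trajectories by finitely many simulated ones is the principle of simulation-based verification [13]–[15]. Our grid test is a version, with tolerances, of the first-trigger test in [10]. The reduction to rays is from [4] and [1]. That one instant suffices to certify an upper bound is used in [9, eq. (6)]. Our contribution is the resulting proof and the comparison of the two models.

Section II states the problem, and Section III constructs the models. Section IV proves the main results. Section V gives two examples, and Section VI concludes. Numbered items of [1] refer to its arXiv version.

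## II. Preliminaries and Problem Setup

We first recall approximate simulation. We then describe the control loop and specify what a traffic model must satisfy.

### A. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbf 1$ for a vector of ones. Vector inequalities hold entrywise, and $\preceq$ is the semidefinite order.

All outputs are compact intervals of $[0,\infty)$, a number being identified with a one-point interval. They are compared in the Hausdorff distance, which satisfies

$$d_H(t,[a,b])=\max\{t-a,\;b-t\}\qquad\text{for } t\in[a,b].\tag{1}$$

**Definition 1 (System [3]).** An autonomous system consists of a state set $X$, a set of initial states $X_0\subseteq X$, a transition relation $\to$ on $X$, and an output map $H$ on $X$.

**Definition 2 (Approximate Simulation [3]).** A system $\mathcal S_b$ *$\epsilon$-approximately simulates* $\mathcal S_a$ if there is a relation $R\subseteq X_a\times X_b$ such that:

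1. every initial state of $\mathcal S_a$ is related to an initial state of $\mathcal S_b$;
2. $d_H(H_a(x_a),H_b(x_b))\le\epsilon$ whenever $(x_a,x_b)\in R$;
3. if $(x_a,x_b)\in R$ and $x_a\to x_a'$, then $x_b\to x_b'$ for some $x_b'$ with $(x_a',x_b')\in R$.

### B. LTI Event-Triggered Control System

Between sampling instants $t_k$ and $t_{k+1}$, the state $\xi(t)\in\mathbb R^n$ obeys $\dot\xi(t)=A\xi(t)+BK\xi(t_k)$. If $\xi(t_k)=x$, then $\xi(t_k+\sigma)=\Lambda(\sigma)x$, where

$$\Lambda(\sigma)=I+\int_0^\sigma e^{Ar}\,dr\,(A+BK).$$

Fix a threshold $\alpha>0$ and put

$$g(x,\sigma)=|x-\Lambda(\sigma)x|-\sqrt\alpha\,|\Lambda(\sigma)x|.$$

The inter-sample time is $\tau(x)=\min\{\sigma>0: g(x,\sigma)\ge0\}$. This is the rule used in [1], since $g(x,\sigma)$ has the same sign as $x^T\Phi(\sigma)x$, where

$$\Phi(\sigma)=(I-\Lambda(\sigma))^T(I-\Lambda(\sigma))-\alpha\Lambda(\sigma)^T\Lambda(\sigma).$$

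The minimum does not exist at $x=0$, so we work on $X=\mathbb R^n\setminus\{0\}$.

**Assumption 1.** A number $\bar\sigma>0$ is given such that every $x\in X$ satisfies $g(x,\sigma)\ge0$ for some $\sigma\in(0,\bar\sigma]$.

This follows from the condition $\Phi(\bar\sigma)\succeq0$ imposed in [1, Sec. III-B]. Since $g$ is continuous and $g(x,0)=-\sqrt\alpha\,|x|<0$, we have

$$0<\tau(x)\le\bar\sigma,\qquad g(x,\tau(x))=0,\qquad g(x,\cdot)<0\ \text{ on }[0,\tau(x)).\tag{2}$$

The next sample is $F(x)=\Lambda(\tau(x))x$. It lies in $X$, because $F(x)=0$ would give $g(x,\tau(x))=|x|>0$. For $\lambda>0$, the identity $g(\lambda x,\sigma)=\lambda g(x,\sigma)$ gives

$$\tau(\lambda x)=\tau(x),\qquad F(\lambda x)=\lambda F(x).\tag{3}$$

### C. Problem Statement

The traffic of the loop is the system $\mathcal S$ with states $X$, any initial set $X_0\subseteq X$, transitions $x\to F(x)$, and output $\tau$.

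Let $\mathbb R^n$ be covered by the cones $\mathcal R_s=\{x:E_sx\ge0\}$, $s=1,\dots,q$, where the rows of each $E_s$ have unit length. Give each $x\in X$ a label $[x]$ with $x\in\mathcal R_{[x]}$, breaking ties arbitrarily, and discard any cone whose label is unused. Equality of labels is an equivalence relation $\mathcal P$.

A *traffic model* $\mathcal S_{/\mathcal P}$ is a system with states $1,\dots,q$, initial states $\{[x]:x\in X_0\}$, and interval outputs $H_{/\mathcal P}(s)=[\underline\tau_s,\bar\tau_s]$. We call it *sound* if

$$\tau(x)\in H_{/\mathcal P}([x])\quad\text{and}\quad[x]\to[F(x)]\qquad\text{for all }x\in X.\tag{4}$$

Sound models are approximate power quotients in the sense of [7, Def. 5]. The *exact quotient* is the model with the smallest intervals and the fewest transitions allowed by (4).

**Problem 1.** Construct a sound traffic model by finitely many tests, and show that it approximately simulates $\mathcal S$.

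## III. Construction of the Abstraction

Subsections A–C define the *grid model*. Subsection D recalls the model of [1] and is not needed for the grid model.

### A. State Set

The abstract states are the given regions. The grid serves only to compute their outputs and transitions.

Choose an integer $l\ge1$ and a number $\delta>0$, and put $h=\bar\sigma/l$. Let $V_s\subset\mathcal R_s$ be a finite set of unit vectors such that every unit vector of $\mathcal R_s$ is within distance $\delta$ of $V_s$. For example, one can normalize a finite $\delta$-dense subset of the polytopes in which $\mathcal R_s$ meets the faces of $[-1,1]^n$. This works because normalization does not increase distances outside the open unit ball.

Define

$$c=e^{\|A\|\bar\sigma}\|A+BK\|,\qquad\rho=ch+(1+c\bar\sigma)\delta,\qquad\eta=\delta+(1+\sqrt\alpha)\rho.$$

**Definition 3 (Active Pair).** A pair $(v,j)\in V_s\times\{1,\dots,l\}$ is *active for $s$* if

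$$|g(v,jh)|\le\eta\qquad\text{and}\qquad g(v,ih)\le\eta\ \text{ for }0\le i<j.\tag{5}$$

**Lemma 1 (Rounding).** *Under Assumption 1, for every unit vector $u\in\mathcal R_s$ there is a pair $(v,j)$, active for $s$, such that*

$$(j-1)h<\tau(u)\le jh\qquad\text{and}\qquad|F(u)-\Lambda(jh)v|\le\rho.$$

*Proof.* Take $v\in V_s$ with $|u-v|\le\delta$, and let $j=\lceil\tau(u)/h\rceil$. By (2), $1\le j\le l$.

On $[0,\bar\sigma]$, the derivative $\Lambda'(\sigma)=e^{A\sigma}(A+BK)$ has norm at most $c$, so $\|\Lambda(\sigma)\|\le1+c\bar\sigma$. For $\sigma,t\in[0,\bar\sigma]$ with $|\sigma-t|\le h$, it follows that

$$|\Lambda(\sigma)u-\Lambda(t)v|\le\|\Lambda(\sigma)-\Lambda(t)\|+\|\Lambda(t)\|\,|u-v|\le\rho.$$

The triangle inequality then gives $|g(u,\sigma)-g(v,t)|\le\delta+\rho+\sqrt\alpha\rho=\eta$.

Taking $(\sigma,t)=(\tau(u),jh)$ gives the bound on $F(u)$ and, by (2), the first condition in (5). Taking $\sigma=t=ih$ with $i<j$ gives the second condition, because $ih<\tau(u)$. ∎

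### B. Output Map

By Lemma 1, every region has an active pair. Let $j_s^-$ and $j_s^+$ be the least and greatest time indices among the pairs active for $s$. Set

$$[\underline\tau_s,\bar\tau_s]=[(j_s^--1)h,\;j_s^+h].\tag{6}$$

### C. Transition Relation

Put $s\to s'$ if and only if some pair $(v,j)$ active for $s$ satisfies

$$E_{s'}\Lambda(jh)v\ge-\rho\mathbf 1.\tag{7}$$

This completes the grid model. Given the matrices $\Lambda(jh)$, tests (5) and (7) require only products, norms and comparisons.

### D. The LMI-Based Model

Choose integers $p\ge1$ and $N\ge0$, and put $w=\bar\sigma/p$. Let $L_{k,j}$ be the $k$-th Taylor coefficient of $\Phi$ at $jw$, so that $L_{0,j}=\Phi(jw)$. Choose constants $\bar\nu$ and $\underline\nu$ with

$$\bar\nu I\preceq\Phi(jw+r)-\sum_{k=0}^NL_{k,j}r^k\preceq\underline\nu I\qquad(0\le r\le w,\ 0\le j<p).\tag{8}$$

As in [1], the position of the bar indicates the time bound for which each constant is used.

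Call a symmetric matrix $M$ *certified on $\mathcal R_s$* if $M+G\preceq0$ for a symmetric $G$ whose quadratic form is nonnegative on $\mathcal R_s$. In that case $x^TMx\le0$ on $\mathcal R_s$. The multipliers of [1] are of this kind. They are $G=E_s^TUE_s$ with $U$ entrywise nonnegative or, for $n=2$, nonnegative multiples of a form describing the sector.

An *LMI model* is a traffic model with $0<\underline\tau_s<\bar\tau_s\le\bar\sigma$ that satisfies the following conditions for each $s$.

- **(L)** For $0\le i\le N$ and $0\le j\le\lfloor\underline\tau_s/w\rfloor$, the matrix
$$M_{i,j}=\underline\nu I+\sum_{k=0}^iL_{k,j}\chi_j^k,\qquad\chi_j=\min\{w,\;\underline\tau_s-jw\},$$
is certified on $\mathcal R_s$. Either all these LMIs are strict, or the right-hand inequality in (8) is strict.
- **(U)** If $\bar\tau_s<\bar\sigma$, then $-\Phi(\sigma_s)-\bar\nu I$ is certified on $\mathcal R_s$, where $\sigma_s=w\lfloor\bar\tau_s/w\rfloor$.
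- **(T)** There is a transition $s\to s'$ if and only if $\mathcal R_{s'}$ meets a chosen outer approximation of
$$\{\Lambda(\sigma)z:\ z\in X_{0,s},\ \sigma\in[\underline\tau_s,\bar\tau_s]\}.$$
Here $X_{0,s}$ is a polytope that meets every ray of $\mathcal R_s$ at a nonzero point.

Conditions (L) and (T) are those of [1, Thm. 1 and Sec. III-C], where any method of outer approximation is allowed. Condition (U) keeps just one LMI of [1, Thm. 2], the one with index $(0,\lfloor\bar\tau_s/w\rfloor)$. Imposing the others only narrows the class of models.

**Remark 1 (Two Corrections).** The definition above corrects the printed conditions in two places. First, [1, eq. (21)] bounds $\bar\nu$ by the maximum over time of the least eigenvalue of the remainder. The minimum is needed, as in (8), and the appendix of [1] indicates that this was intended. Second, we require strictness in (L), because an event fires as soon as $g$ touches zero. Example 2 shows that omitting either correction permits false time bounds.

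**Lemma 2.** *In an LMI model, every nonzero $x\in\mathcal R_s$ has the following properties.*

*(a) $g(x,\sigma)<0$ for all $\sigma\in[0,\underline\tau_s]$.*

*(b) If $\bar\tau_s<\bar\sigma$, then $g(x,\sigma_s)\ge0$, with strict inequality if $\bar\nu<0$.*

*(c) If $\Lambda(\sigma)x\in\mathcal R_{s'}$ for some $\sigma\in[\underline\tau_s,\bar\tau_s]$, then $s\to s'$.*

The proof is given in the Appendix.

## IV. Main Results

### A. $\epsilon$-Approximate Simulation Relation

We now prove [1, Thm. 3], with the same formula for the precision, for each of the three models.

**Theorem 1.** *Let $\alpha>0$ and let Assumption 1 hold. Let $\mathcal S_{/\mathcal P}$ be a grid model with any $l$ and $\delta$, an LMI model (including the corrections of Remark 1), or the exact quotient. Then $\mathcal S_{/\mathcal P}$ is sound and $\epsilon$-approximately simulates $\mathcal S$, where*

$$\epsilon=\sup_{x\in X}d_H\big(\tau(x),H_{/\mathcal P}([x])\big)\le\max_s(\bar\tau_s-\underline\tau_s).$$

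*Proof.* Fix $x\in X$, and put $s=[x]$ and $s'=[F(x)]$.

*Grid model.* By (3), the vector $u=x/|x|\in\mathcal R_s$ satisfies $\tau(u)=\tau(x)$ and $E_{s'}F(u)\ge0$. Let $(v,j)$ be given by Lemma 1. Then (6) yields

$$\underline\tau_s\le(j-1)h<\tau(x)\le jh\le\bar\tau_s.$$

Since the rows of $E_{s'}$ are unit vectors,

$$E_{s'}\Lambda(jh)v\ge E_{s'}F(u)-\rho\mathbf 1\ge-\rho\mathbf 1.$$

Hence $s\to s'$ by (7).

*LMI model.* Lemma 2(a) gives $\tau(x)>\underline\tau_s$. If $\bar\tau_s=\bar\sigma$, then $\tau(x)\le\bar\tau_s$ by (2). Otherwise, (2) and Lemma 2(b) give $\tau(x)\le\sigma_s\le\bar\tau_s$. Lemma 2(c) with $\sigma=\tau(x)$ now gives $s\to s'$.

Thus both models satisfy (4), and the exact quotient does so by definition. In each case take $R=\{(x,[x]):x\in X\}$. The three conditions of Definition 2 hold by the choice of initial states, the definition of $\epsilon$, and (4), respectively. The bound on $\epsilon$ follows from (1). ∎

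### B. Comparison of the Models

The next result is not needed for Theorem 1. It shows that the shorter construction need not cost precision.

**Theorem 2.** *Let Assumption 1 hold, and fix an LMI model as in Section III-D with $\bar\nu<0$. For all sufficiently small $h$ and $\delta$, every grid model on the same regions has each interval contained in the corresponding LMI interval, and has only transitions present in the LMI model. In particular, its $\epsilon$ is no larger.*

*Proof.* Write $[\underline\tau_s,\bar\tau_s]$ for the LMI intervals, and suppose one of the inclusions fails on arbitrarily fine grids. Then there are grids with $h_k,\delta_k\to0$ and pairs $(v_k,j_k)$, each active for some $s$, such that either

1. $[(j_k-1)h_k,\,j_kh_k]\not\subseteq[\underline\tau_s,\bar\tau_s]$, or
2. the pair satisfies (7) for a transition $s\to s'$ absent from the LMI model.

Pass to a subsequence along which the alternative and the labels are fixed, $v_k\to u$, and $j_kh_k\to\sigma$. Then $u$ is a unit vector in $\mathcal R_s$. The tolerances $\rho_k$ and $\eta_k$ tend to zero, so (5) and continuity give

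$$g(u,\sigma)=0,\qquad g(u,t)\le0\ \text{ for }0\le t\le\sigma.$$

For $t<\sigma$, this uses the index $i=\lfloor t/h_k\rfloor$, which is less than $j_k$ for large $k$.

Lemma 2(a) gives $\sigma>\underline\tau_s$. If $\bar\tau_s<\bar\sigma$, the strict form of Lemma 2(b) gives $\sigma<\sigma_s\le\bar\tau_s$. If $\bar\tau_s=\bar\sigma$, then $j_kh_k\le\bar\tau_s$ for all $k$. In both cases $\sigma\in[\underline\tau_s,\bar\tau_s]$, and the first alternative fails for large $k$.

Under the second alternative, the limit of (7) is $E_{s'}\Lambda(\sigma)u\ge0$. Lemma 2(c) then puts $s\to s'$ in the LMI model, a contradiction. The statement about $\epsilon$ follows from (1) and soundness. ∎

**Remark 2.** We claim no computational advantage. The sets $V_s$ together need on the order of $\delta^{-(n-1)}$ points, and Theorem 2 does not say how small $h$ and $\delta$ must be.

### C. Timed-Automaton Representation

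As in [1], a traffic model defines a timed safety automaton [16] with one clock $\theta$. Location $s$ has invariant $\theta\le\bar\tau_s$. Each transition $s\to s'$ has guard $\underline\tau_s\le\theta\le\bar\tau_s$ and resets the clock. By (4), every sequence of sampling instants of the loop is produced by a run of this automaton. For a grid model, all clock constants are integers when time is measured in units of $h$.

## V. Numerical Examples

Both examples can be checked by hand. Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

**Example 1 (A Grid Model).** Take $A=0$, $B=I$, $K=J-I$, $\alpha=1/5$ and $\bar\sigma=1/2$. Use twelve sectors of $30^\circ$, numbered counterclockwise. Here $\Lambda(\sigma)=(1-\sigma)I+\sigma J$, and for every unit vector $v$,

$$g(v,\sigma)=\sqrt2\,\sigma-\sqrt{(1-2\sigma+2\sigma^2)/5}.$$

This function increases on $[0,1/2]$ and vanishes at $\tau=1/4$.

With $h=\delta=0.005$, we have $\rho\approx0.0156$ and $\eta\approx0.0276$. At $j=46,47,53,54$, the values of $g(v,jh)$ are approximately $-0.0341$, $-0.0256$, $0.0254$ and $0.0338$. The active indices are therefore $47,\dots,53$. Every region receives the interval $[0.230,0.265]$, and $\epsilon=0.02$.

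At these indices, $\Lambda(jh)$ rotates by between $17^\circ$ and $20^\circ$. The tolerance in (7) widens each sector by less than $1.2^\circ$ on each side. The transitions are thus $s\to s$ and $s\to s+1$ modulo $12$, as in the exact quotient.

**Example 2 (Need for the Corrections).** Take $A=J$, $K=0$, $\alpha=4$, $\bar\sigma=3\pi$, $p=1$ and $N=0$. Then $\Phi(\sigma)=-2(1+\cos\sigma)I$, so $\Phi(\bar\sigma)\succeq0$ and $\tau\equiv\pi$.

The remainder in (8) is $2(1-\cos r)I$. The printed conditions [1, eqs. (16) and (21)] therefore allow $\underline\nu=4$ and $\bar\nu=4$, and each choice makes the corresponding test matrices zero. With zero multipliers, the non-strict lower tests accept the false bound $\underline\tau_s=2\pi$. Separately, the upper tests accept the false bound $\bar\tau_s=\pi/2$.

## VI. Conclusion

For undisturbed LTI loops with a relative threshold and a known bound on the inter-sample times, one rounding estimate gives a finite traffic model that approximately simulates the sampling behavior of all nonzero states. The argument needs no series expansion, convex embedding, S-procedure or external reachability algorithm. The corrected LMI-based model also has a short direct proof, in which one LMI per region suffices for the upper bound. A quantitative form of Theorem 2 would allow the costs of the two constructions to be compared.

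## Appendix

**Proof of Lemma 2.** Recall that $g(x,\sigma)$ and $x^T\Phi(\sigma)x$ have the same sign.

(a) Let $j=\lfloor\sigma/w\rfloor$. Then $j\le\lfloor\underline\tau_s/w\rfloor<p$, and $\sigma=jw+t\chi_j$ for some $t\in[0,1]$. By (8) and summation by parts,

$$\Phi(\sigma)\preceq\underline\nu I+\sum_{k=0}^NL_{k,j}\chi_j^kt^k=\sum_{i=0}^{N-1}(t^i-t^{i+1})M_{i,j}+t^NM_{N,j}.$$

This identity is the one underlying the embedding of [5]. The weights on the right are nonnegative and sum to one, and each $x^TM_{i,j}x\le0$. By (L), either the displayed inequality is strict or every $x^TM_{i,j}x<0$. Hence $x^T\Phi(\sigma)x<0$.

(b) Setting $r=0$ in (8) gives $\bar\nu\le0$. By (U), $x^T\Phi(\sigma_s)x\ge-\bar\nu|x|^2$, which proves both assertions.

(c) Choose $\lambda>0$ with $\lambda x\in X_{0,s}$. The point $\lambda\Lambda(\sigma)x$ lies in $\mathcal R_{s'}$ and in the set displayed in (T). It therefore lies in every outer approximation of that set, so $s\to s'$. ∎

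## References

[1] A. Sharifi Kolarijani and M. Mazo Jr., "A formal traffic characterization of LTI event-triggered control systems," arXiv:1503.05816, 2015. Journal version: *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, pp. 274–283, 2018.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[3] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[4] C. Fiter, L. Hetel, W. Perruquetti, and J.-P. Richard, "A state dependent sampling for linear state feedback," *Automatica*, vol. 48, no. 8, pp. 1860–1867, 2012.

[5] L. Hetel, J. Daafouz, and C. Iung, "LMI control design for a class of exponential uncertain systems with application to network controlled switched systems," in *Proc. American Control Conf.*, 2007, pp. 1401–1406.

[6] A. Chutinan and B. Krogh, "Computing polyhedral approximations to flow pipes for dynamic systems," in *Proc. IEEE Conf. Decision and Control*, 1998, pp. 2089–2094.

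[7] A. Sharifi Kolarijani, M. Mazo Jr., and T. Keviczky, "Technical report: Timing abstraction of perturbed LTI systems with $\mathcal L_2$-based event-triggering mechanism," arXiv:1609.03476, 2016.

[8] G. Delimpaltadakis and M. Mazo Jr., "Traffic abstractions of nonlinear homogeneous event-triggered control systems," arXiv:2003.09361, 2020.

[9] G. Delimpaltadakis, G. de A. Gleizer, I. van Straalen, and M. Mazo Jr., "ETCetera: beyond event-triggered control," arXiv:2203.01623, 2022.

[10] G. de A. Gleizer and M. Mazo Jr., "Scalable traffic models for scheduling of linear periodic event-triggered controllers," arXiv:2003.07642, 2020.

[11] T. Chen, H. Wang, and W. Hu, "Traffic characterization of event-triggered control systems: A geometric-algebraic perspective," arXiv:2606.00492, 2026.

[12] A. Peruffo and M. Mazo Jr., "Data-driven abstractions with probabilistic guarantees for linear PETC systems," arXiv:2203.05522, 2022.

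[13] A. Girard and G. J. Pappas, "Verification using simulation," in *Hybrid Systems: Computation and Control*, LNCS 3927. Springer, 2006.

[14] A. Donzé and O. Maler, "Systematic simulation using sensitivity analysis," in *Hybrid Systems: Computation and Control*. Springer, 2007.

[15] Z. Huang and S. Mitra, "Computing bounded reach sets from sampled simulation traces," in *Proc. ACM Int. Conf. Hybrid Systems: Computation and Control*, 2012.

[16] T. A. Henzinger, X. Nicollin, J. Sifakis, and S. Yovine, "Symbolic model checking for real-time systems," *Information and Computation*, vol. 111, no. 2, pp. 193–244, 1994.
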